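# When Rules are Complex: Exact Representation of Positive Relational Distributions by Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which positive exchangeable distributions over fixed finite populations can be represented by negation-free probabilistic logic programs (PLPs). Buchman and Poole showed that their broadcast canonical form, with complex rule probabilities, represents almost all of them. Whether exceptions exist was left open, even for one unary predicate. We prove that there are none, for any vocabulary and any population sizes. We then determine, for a single population, which vocabularies need complex numbers. If some predicate has arity at least two, general PLPs with unrestricted real probabilities already represent every positive exchangeable distribution. If the largest arity is one, they miss an open set of distributions at every sufficiently large population size.

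## 1 INTRODUCTION

A probabilistic logic program (PLP) attaches a number to each rule and treats ground rules as independently present or absent. A relational PLP without constants cannot tell individuals apart, so its distribution is exchangeable. One would like the converse to hold too, at least for positive distributions.

With probabilities in $[0,1]$ it fails, and negative values repair some of the failures (Buchman & Poole, 2016, 2017a). Buchman & Poole (2017b) showed that even arbitrary real values fail for one unary predicate and four individuals. Their main positive result (their Theorem 5) is that complex values suffice outside a set of measure zero. It holds even in the **Broadcast Canonical Form (BCF)**, which has no redundant parameters. The exceptional set arises because their solver divides by quantities that may vanish. In their Section 4.1 they leave open, already for one unary predicate, whether a complex solution always exists.

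Table 1 summarizes our results. We remove the exceptional set: **every** positive exchangeable distribution over fixed populations has an exact complex BCF representation (Theorem 1). We also show that, without BCF's tied parameters, **real** probabilities often suffice. For one population, a single predicate of arity at least two is enough, whatever else the vocabulary contains (Theorem 2). Two negative results show that neither the arity condition nor the untying of parameters can be dropped (Theorems 3 and 4).

**Table 1:** Is every positive exchangeable distribution representable, for fixed populations?

| Language | Buchman & Poole (2017b) | This paper |
|---|---|---|
| Complex BCF or PLP | all but a set of measure zero | **yes** (Thm 1) |
| Real PLP | no, for $A(X)$ with $n=4$ | **yes**, if some predicate has at least two arguments from every population (Thm 2) |
| | | **no**, if a sufficiently large population is used, but never twice in one predicate (Thm 3) |
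| Real BCF | no, for $A(X)$ with $n=4$ | **yes iff** there are at most 3 ground atoms (Thm 4) |

Kuželka (2020) proved full expressiveness for Markov logic with vectors of complex weights. Those models are sums of exponentials, and the result does not cover PLPs. Weitkämper (2021) studied the expressiveness of PLPs as populations grow, whereas we keep them fixed.

Two of our tools have relatives elsewhere. The equations of Section 3 resemble the Wald identities for the final size of an epidemic (Ball, 1986). Assigning each constraint to a variable with enough spare values is in the spirit of the orientation arguments of Alon & Tarsi (1992) and Frank et al. (2008).

## 2 PROGRAMS

We use the setting of Buchman & Poole (2017b). A **vocabulary** is a nonempty finite set of predicates, each argument of which ranges over a nonempty finite **population**. Let $V$ be the set of ground atoms, and $N=|V|$. An **interpretation** $I\subseteq V$ lists the true atoms.

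Permuting individuals within their populations induces a group $G$ of permutations of $V$. A distribution $\mathrm P$ is **exchangeable** if it is $G$-invariant, and **positive** if $\mathrm P(I)>0$ for all $I$.

A **rule** is written $p: head\leftarrow body$, with $p\in\mathbb C$, and a **PLP** is a finite set of rules. Rules contain no negations, constants or auxiliary predicates. A logical variable may be repeated within an atom, and distinct logical variables denote distinct individuals.

Bodies are sets of atoms, and each distinct ground instance of a rule is counted once, as in Equations (4) and (13) of Buchman & Poole (2017b). The ground instances of a rule thus form one $G$-orbit of pairs (head, body), and every orbit arises from a rule. A PLP is in **BCF** if, for each body, all heads have the same probability.

Each ground rule is kept with weight $p$ or dropped with weight $1-p$, and these weights multiply. $\mathrm P^R(I)$ is the total weight of the choices from $R$ whose least model is $I$. For $v\notin I$, let $h(v,I)$ be the product of $1-p$ over the ground rules with head $v$ and body contained in $I$. Theorem 1 of Buchman & Poole (2017b) states that

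$$\mathrm P^R(I)=f(I)\prod_{v\notin I}h(v,I), \tag{1}$$

where $f$ is determined recursively by

$$\sum_{J\subseteq I}f(J)\prod_{v\in I\setminus J}h(v,J)=1\qquad(I\subseteq V). \tag{2}$$

For a given vocabulary and populations, we call a language **fully expressive** if it represents every positive exchangeable distribution exactly.

Positivity cannot be dropped. Over $A(X)$, the empty interpretation has probability $(1-p_0)^n$, where $p_0$ is the probability of the fact $a(X)$. If this vanishes, then all atoms are true with probability 1.

## 3 MOMENT EQUATIONS

Fix a positive exchangeable $\mathrm P$. It is convenient to index interpretations by their **false** atoms, so put $w(T)=\mathrm P(V\setminus T)$. We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$.

**Definition 1.** *A **weighting** assigns a nonzero number $z(v,T)$ to each pair $v\in T\subseteq V$, such that $z(gv,gT)=z(v,T)$ for all $g\in G$. For $S\subseteq T$, put*

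$$t(S,T)=w(T)\prod_{v\in S}z(v,T).$$

**Lemma 1.** *$\mathrm P$ is represented by a complex (real) PLP if and only if some complex (real) weighting satisfies*

$$\sum_{T\supseteq S}t(S,T)=1 \tag{$E_S$}$$

*for every nonempty $S\subseteq V$. The same holds for BCF PLPs and weightings of the form $z(v,T)=\zeta(T)$.*

*Proof.* Suppose $\mathrm P^R=\mathrm P$. By (1) and positivity, $h$ never vanishes. Put $z(v,T)=1/h(v,V\setminus T)$. Eliminating $f$ by (1) turns (2), with $I=V\setminus S$, into $(E_S)$. In BCF, $h(v,I)$ does not depend on $v$.

Conversely, given $z$, define $h(v,I)=1/z(v,V\setminus I)$ and

$$q(v,I)=\prod_{J\subseteq I}h(v,J)^{(-1)^{|I\setminus J|}}\qquad(v\notin I).$$

Since $q$ is $G$-invariant, the ground rules $1-q(v,I): v\leftarrow I$ are the grounding of a PLP $R$. It is real if $z$ is real, and in BCF if $z(v,T)$ does not depend on $v$. By Möbius inversion, $\prod_{J\subseteq I}q(v,J)=h(v,I)$, so $h$ is the function associated with $R$.

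The numbers $f(V\setminus T)=t(T,T)$ satisfy (2). For $I\ne V$ this is $(E_{V\setminus I})$, and for $I=V$ it says that $\mathrm P$ sums to 1. Now (1) gives $\mathrm P^R=\mathrm P$. □

We solve these equations from large sets to small ones. Define the **residual**

$$F(S)=1-\sum_{T\supsetneq S}t(S,T),$$

so that $(E_S)$ reads $t(S,S)=F(S)$. Once $(E_T)$ holds,

$$t(S,T)=F(T)\Big/\prod_{v\in T\setminus S}z(v,T). \tag{3}$$

Over $\mathbb C$, the only obstacle is a zero residual. Over $\mathbb R$, a negative residual can also be one, since symmetry may force $t(S,S)$ to be positive.

## 4 COMPLEX BCF: FULLY EXPRESSIVE

In BCF, the equation of a set $T$ of size $m$ is

$$\zeta(T)^m=F(T)/w(T). \tag{4}$$

If $F(T)\neq0$, there are $m$ roots. The choice of root affects the residuals of $m$ subsets of size $m-1$, and each of them may forbid a different root. Moreover, all sets in an orbit must make the same choice. We therefore first share out responsibility for the residuals, so that each orbit has a root to spare.

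### 4.1 ASSIGNING RESIDUALS TO PARAMETERS

Let $\Gamma_m$ be the bipartite graph whose **upper** vertices are the $G$-orbits of $m$-subsets of $V$, and whose **lower** vertices are the orbits of $(m-1)$-subsets. The orbits $[S]$ and $[T]$ are adjacent whenever $S\subset T$. This graph is connected, since any $m$-set can be turned into any other by exchanging one atom at a time. Upper vertices have degree at most $m$.

**Lemma 2.** *Let $2\le m\le N-2$. There is a map $\varphi_m$ sending each lower vertex of $\Gamma_m$ to an adjacent upper vertex, such that each upper vertex has at most $m-1$ preimages.*

*Proof.* Suppose not. By Hall's marriage theorem, some set $\mathcal L$ of lower vertices has a neighborhood $\mathcal U$ with $|\mathcal L|\ge(m-1)|\mathcal U|+1$. Passing to a component, we may assume that $\mathcal L\cup\mathcal U$ induces a connected subgraph. Its number of edges $e$ satisfies

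$$m|\mathcal U|\ \ge\ e\ \ge\ |\mathcal L|+|\mathcal U|-1\ \ge\ m|\mathcal U|.$$

So the subgraph is a tree in which every upper vertex has degree $m$. No edge of $\Gamma_m$ leaves it, so it is all of $\Gamma_m$. The degree condition means:

$(*)$ Distinct $(m-1)$-subsets of an $m$-set lie in distinct orbits.

Let $|C|=m-2$, and let $a,b,c\notin C$ be distinct atoms. By $(*)$, the vertices $[C+a]$, $[C+b]$ and $[C+c]$ are distinct. They are joined in pairs through $[C+a+b]$, $[C+a+c]$ and $[C+b+c]$. In a tree, these three middle vertices must coincide. Thus exchanging one atom never changes the orbit of an $m$-set, and $G$ is transitive on $m$-sets.

Hence $|G|\ge\binom Nm>N$. The stabilizer of an atom is therefore nontrivial, and contains an element $g$ of prime order $p$. Say $g$ moves $\mu<N$ atoms. List them cycle by cycle, each cycle in cyclic order. Let $i$ be the largest integer that is at most $\min(m-1,\mu)$ and is not divisible by $p$.

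Let $S$ consist of the first $i$ listed atoms and $m-1-i$ atoms fixed by $g$. There are enough fixed atoms: we need at most one if $m-1\le\mu$, and $m-\mu\le N-\mu$ otherwise. The set $S$ splits exactly one cycle of $g$, and meets it in consecutive atoms. So $gS$ is obtained from $S$ by exchanging one atom, contradicting $(*)$. □

### 4.2 A SOLVER THAT CANNOT FAIL

Order $\mathbb C$ lexicographically, by real part and then imaginary part. This order is preserved by addition. For a root $\zeta(T)$ of (4), put $y(T)=F(T)/\zeta(T)$. The $m$ roots give $m$ distinct **candidates** for $y(T)$, and choosing a candidate chooses a root. By (3), for $|S|=m-1$,

$$F(S)=c(S)-\sum_{v\notin S}y(S+v), \tag{5}$$

where $c(S)$ depends only on sets of size greater than $m$.

**Algorithm 1** Find a complex BCF PLP for a positive exchangeable $\mathrm P$. Every choice is made for a whole orbit at once.

```
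for m = N, N-1, ..., 1:
    if m = 1:         take the only root of (4)
    else if m = N:    take the positive real root of (4)
    else if m = N-1:  take candidates with Re y(T) ≤ 0
    else:
        give every orbit of m-sets its least candidate
        while F(S) = 0 for some S of size m-1:
            advance the orbit φ_m([S]) to its next candidate
return the PLP obtained from ζ by Lemma 1
```

**Theorem 1.** *For every vocabulary and all fixed finite populations, every positive exchangeable distribution is represented exactly by a BCF PLP with complex rule probabilities. Algorithm 1 finds one.*

*Proof.* By Lemma 1, it suffices to show that when iteration $m$ starts, all $m$-sets have nonzero residuals. Initially $F(V)=1$. Assume the claim for some $m\ge2$.

If $m=N$, then $F(V-v)=1-w(V)^{1/N}>0$.

If $m=N-1$, the candidates for each orbit sum to zero, so one of them has nonpositive real part. In (5) we have $c(S)=1-w(V)^{2/N}>0$, and therefore $\operatorname{Re}F(S)>0$.

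If $m\le N-2$, consider an advance triggered by $S$. By (5), it increases no residual of an $(m-1)$-set. It strictly decreases $F(S)$, because some $S+v$ lies in the orbit $\varphi_m([S])$. So $F(S)$ stays below 0 from then on, and the orbit $[S]$ never triggers again. By Lemma 2, no orbit is asked to advance more than $m-1$ times, so a next candidate always exists. The loop therefore ends, with all these residuals nonzero. □

The solver never returns to a finished value of $m$, and it makes at most one correction per equation.

**Example 1.** *Example 1 of Buchman & Poole (2017b) has $N=3$, $w(V)=\frac1{27}$ and $w(V-v)=\frac8{27}$. We get $\zeta(V)=3$ and $F(V-v)=\frac23$, so the candidates for $y(V-v)$ are $\pm\frac49$. Singletons have residual $\frac89-2y$. The positive candidate makes it zero, which is their dead end. Algorithm 1 takes the negative one, giving the value $\frac{16}9$ of their Example 2.*

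## 5 REAL PLPS: ONE BINARY PREDICATE SUFFICES

In a general PLP, atoms of $T$ that symmetry distinguishes may receive different values $z(v,T)$. We can divide one value by $-M$ and multiply another by $-M$ without disturbing $(E_T)$. By (3), this pushes the residual of a subset towards $+\infty$. A binary predicate supplies enough distinguishable pairs, such as $r(x,y)$ and $r(x,x)$, to control all the equations.

**Theorem 2.** *Suppose some predicate has at least two arguments from every population. Then, for all fixed finite population sizes, every positive exchangeable distribution is represented exactly by a PLP with rule probabilities in $(-\infty,+\infty)$.*

*Proof.* We construct a real weighting satisfying all $(E_S)$.

If $G$ is trivial, order the atoms. Let $1/z(v,T)$ be the probability that $v$ is false, given that the earlier atoms are as in $V\setminus T$. Summing out the atoms from last to first gives $(E_S)$.

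Otherwise, let $D$ be the Cartesian product of the populations, so $|D|\ge2$. For $x,y\in D$, let $e(x,y)$ be the following atom of the given predicate. For each population, its first argument from that population holds the coordinate of $x$, and its other arguments from that population hold the coordinate of $y$. These atoms are distinct, $G$ acts faithfully on $D$, and $g\,e(x,y)=e(gx,gy)$.

Call $\ell_x=e(x,x)$ a **loop**. For $x\ne y$, call $e(x,y)$ an **arc** from $x$ to $y$. Let $A$ be the set of arcs, and $U$ the set of atoms that are neither loops nor arcs. Put $X(S)=\{x:\ell_x\in S\}$. An arc **touches** $X(S)$ if it has an endpoint in $X(S)$.

Call $S$ **saturated** if $A\subseteq S$, or if $|X(S)|\ge2$ and $S$ contains all arcs touching $X(S)$. Put $K=2^{N+2}$. Whenever we finish defining $z(\cdot,T)$, we will ensure that

$$|t(S,T)|<2/K\qquad\text{for all saturated }S\subsetneq T. \tag{6}$$

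Thus, once all proper supersets of a saturated $S$ are finished,

$$\tfrac12<F(S)<\tfrac32. \tag{7}$$

There are three stages. The definitions in Stages 2 and 3 commute with permutations of $D$, so they are $G$-invariant.

**Stage 1: all values $z(u,T)$ with $u\in U$, and the equations with $S\subseteq U$.**

A **path** will mean the arc set of a directed Hamiltonian path on $D$. A path is neither empty nor all of $A$, and only the identity of $G$ preserves it. For $u\in T\cap U$, set $z(u,T)=K$, unless $T\setminus U$ is empty or a path.

Process the orbits of nonempty sets $S\subseteq U$ by decreasing size. The only undetermined terms of $(E_S)$ are $t(S,S)$ and the terms $t(S,S\cup H)$ for paths $H$. Give all $z(u,S)$ the common value 1 or 2, chosen so that the terms other than the $t(S,S\cup H)$ do not sum to 1. Then there is a real $\tau\ne0$ such that $(E_S)$ holds if

$$\prod_{u\in S}z(u,S\cup H)=\tau\qquad\text{for every path }H.$$

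Choose one representative from each orbit of sets $S\cup H$. Give one of its $U$-atoms the value $\tau$ and its other $U$-atoms the value 1. Transport these values by $G$. This is well defined because $S\cup H$ has trivial stabilizer.

The equations with $S\subseteq U$ involve no other values, so later stages preserve them.

**Stage 2: sets with at least two loops.**

Process these sets by decreasing size $j$. We maintain that those of size $j$ have positive residual when they are reached. This holds for $V$.

Let $|T|=j$. Call an arc of $T$ **free** if it touches $X(T)$. The **pivot** of a free arc $e(x,y)$ is $\ell_x$ if $x\in X(T)$, and $\ell_y$ otherwise. Let $k(\ell)$ count the free arcs with pivot $\ell$. For a large $M$, common to all sets of size $j$, put

$$z(v,T)=\begin{cases}-1/M& v\text{ a free arc},\\ K& v\text{ any other arc},\\ \rho_T\,(-M)^{k(v)}& v\text{ a loop}.\end{cases}$$

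The powers of $-M$ cancel in $t(T,T)$. Since $F(T)>0$, a unique $\rho_T>0$ satisfies $(E_T)$, and it does not depend on $M$.

*Checking (6).* Let $S\subsetneq T$ be saturated. If $X(S)=X(T)$, then $T$ is saturated, and every atom of $T\setminus S$ has value $K$. So (6) follows from (3) and (7).

Otherwise, choose $x\in X(T)\setminus X(S)$. All arcs touching $X(S)$ lie in $S$, so each free arc in $T\setminus S$ has its pivot in $T\setminus S$. The exponent of $M$ in $\prod_{v\in T\setminus S}z(v,T)$ is therefore the number of free arcs in $S$ whose pivot is in $T\setminus S$. This number is positive: being saturated, $S$ contains an arc leaving $x$, and its pivot is $\ell_x$. By (3), $t(S,T)\to0$ as $M\to\infty$.

*Checking the next residuals.* Let $|S|=j-1$ and $|X(S)|\ge2$. If $S$ is saturated, (7) applies. Otherwise some arc $a\notin S$ touches $X(S)$. It is free in $S+a$, so

$$t(S,S+a)=-M\,F(S+a)\to-\infty.$$

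Every other term $t(S,S+v)$ has the same form or stays bounded, and the terms from larger sets are already fixed. Hence $F(S)\to+\infty$. A sufficiently large $M$ meets all these finitely many requirements.

**Stage 3: sets with at most one loop.**

For a loop-free set $B$, write $B_x=B+\ell_x$. Call $B$ **mixed** if $\emptyset\ne B\cap A\ne A$. Let $F^*(B)$ be defined like $F(B)$, but with the terms $t(B,B_x)$ omitted.

Round $j$, for $j$ decreasing to 0, finishes all $B$ and $B_x$ with $|B|=j$. We maintain that, at the start of the round, these sets satisfy:

- **(a)** $F(B_x)\ne0$ for all $x\in D$;
- **(b)** $F^*(B)>1$ if $B$ is mixed.

Both quantities involve only finished sets. In the first round $B=A\cup U$, so (a) follows from (7), and (b) is vacuous.

*Values on $B_x$.* Now call an arc $e(y,y')\in B$ **free** in $B_x$ if $y\ne x$ and $e(x,y)\in B$. Its **pivot** is $e(x,y)$, which is not itself free. Let $k(a)$ count the free arcs with pivot $a$. With $\theta=K^{-N}$ and a new large $M$, put

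$$z(a,B_x)=\begin{cases}-\theta/M& a\text{ a free arc},\\ \theta\,(-M)^{k(a)}& a\text{ any other arc}.\end{cases}$$

By (a), a unique nonzero real $z(\ell_x,B_x)$ satisfies $(E_{B_x})$. The arc values multiply to $\theta^{|B\cap A|}$, and the values on $U$ equal $K$. Therefore

$$0<t(S,B_x)<2/K\qquad\text{if }S\subseteq B\text{ and }S\cap A=B\cap A\ne\emptyset, \tag{8}$$

and these terms do not depend on $M$.

*Values on $B$.* If $B\cap A=\emptyset$, Stage 1 has dealt with $B$. Otherwise $F(B)$ does not depend on $M$, and it is positive. For mixed $B$, positivity follows from (b) and (8), since $2|D|/K<1$. For $B\supseteq A$, (8) supplies the remaining cases of (6) with $S=B$, so (7) applies.

If $B\cap A$ is not a path, the values on $B\cap U$ equal $K$, and we satisfy $(E_B)$ by giving all arcs one positive value. If it is a path, we give the value 1 to all its arcs but the first, and solve for the first.

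*Checking (6).* Let $T$ be $B$ or $B_x$. A saturated $S\subsetneq T$ must contain $A$. If $T\setminus S$ contains a loop, use (8). Otherwise $T$ is saturated and $T\setminus S$ consists of $U$-atoms of value $K$, so use (3) and (7).

*Obtaining (b) for the next round.* Let $C$ be mixed, with $|C|=j-1$. Any arc can be reached from any other along a directed walk. So there are consecutive arcs $e(x,y)\in C$ and $a=e(y,y')\notin C$. For $B=C+a$, the arc $a$ is free in $B_x$, and (8) gives

$$t(C,B_x)=-\frac M\theta\,t(B,B_x)\to-\infty.$$

Every other term $t(C,(C+v)_{x'})$ has the same form or stays bounded. The remaining terms of $F^*(C)$ do not depend on $M$. Fix $M$ large enough that $F^*(C)>1$ for all such $C$.

*Obtaining (a) for the next round.* Let $C$ be loop-free, with $|C|=j-1$. If $A\subseteq C$, then $C_x$ is saturated and (7) applies. Otherwise, by (3),

$$F(C_x)=\text{const}-\sum_{a\in A\setminus C}\frac{F((C+a)_x)}{z(a,(C+a)_x)},$$

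where the constant and the numerators were fixed before this round.

Regard the reciprocals $1/z(a,B_x)$ as variables, one for each $G$-orbit of pairs $(a,B_x)$. Terms sharing a variable have equal numerators, which are nonzero by (a). So $F(C_x)$ is a nonconstant affine function of these variables. An arbitrarily small perturbation avoids the zero sets of all these finitely many functions.

After perturbing, solve $(E_{B_x})$ and $(E_B)$ again as above. The solutions vary continuously, so a small enough perturbation preserves the strict inequalities (6), (8), $F(B)>0$ and $F^*(C)>1$.

After round 0 every equation holds, and Lemma 1 gives a real PLP. □

The construction may use rule probabilities above 1 as well as below 0, and they may be very large.

## 6 WHEN REAL PROBABILITIES FAIL

Below, "open" refers to the set of positive exchangeable distributions. A distribution in an open set of unrepresentable distributions cannot be approximated arbitrarily well either.

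### 6.1 POPULATIONS THAT ARE NEVER PAIRED

**Theorem 3.** *Suppose a population of size $n$ occupies at most one argument of each predicate. Let $b\ge1$ ground atoms mention any given individual of this population, and let $c$ ground atoms mention none of its individuals. If*

$$2^{2b+c}\,n^2\le(3/2)^{n-3},$$

*then a nonempty open set of positive exchangeable distributions has no real PLP representation. With the other populations fixed, this holds for all sufficiently large $n$.*

*Proof.* The inequality implies $n\ge5$. Call the $b$ atoms mentioning an individual its **row**. The rows are disjoint. Let $Y(T)$ be the set of individuals whose rows are contained in $T$.

Suppose a real weighting satisfies all the equations. Swapping two members of $Y(T)$ preserves $T$. So the product of $z(v,T)$ over a row contained in $T$ is a real number $\xi(T)$ that does not depend on the row. The equation for the union of the rows of a nonempty set $Y$ reads

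$$\sum_{T:\,Y(T)\supseteq Y}w(T)\,\xi(T)^{|Y|}=1. \tag{9}$$

If $|Y|$ is even, all terms are positive, and so each is at most 1.

Let $m$ be the odd member of $\{n-2,n-1\}$, and let $\eta=1/(2^{2b+c}n^2)$. Fewer than $1/\eta$ sets $T$ have $|Y(T)|=m$. Choose $\delta>0$ with $2^N\delta^{1/(m+1)}\le\frac15$. The conditions

$$w(T)>\eta\ \text{ if }|Y(T)|=m,\qquad w(T)<\delta\ \text{ if }|Y(T)|>m$$

define a nonempty open set. Assume $\mathrm P$ lies in it.

If $|Y(T)|>m$, then $w(T)\xi(T)^{m+1}\le1$, and hence $w(T)|\xi(T)|^m<\delta^{1/(m+1)}$. So for every $Y$ of size $m$, (9) gives

$$\sum_{T:\,Y(T)=Y}w(T)\,|\xi(T)|^m\ge\tfrac45.$$

Each $T$ in this sum has $w(T)\xi(T)^{m-1}\le1$. Thus $\xi(T)^{m-1}<1/\eta\le(3/2)^{m-1}$, so $|\xi(T)|<\frac32$. It follows that

$$\sum_{T:\,Y(T)=Y}w(T)\,\xi(T)^{m-1}>\tfrac8{15}.$$

A set of $m-1$ individuals lies in at least two sets $Y$ of size $m$. The left side of its equation (9) therefore exceeds $\frac{16}{15}$, a contradiction. □

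**Corollary 1.** *Consider a vocabulary over one population, with at least one predicate of positive arity. If some predicate has arity at least two, real PLPs are fully expressive at every population size. Otherwise, they miss a nonempty open set at every sufficiently large size.*

*Proof.* Apply Theorem 2 in the first case and Theorem 3 in the second. □

### 6.2 REAL BCF

**Theorem 4.** *For any vocabulary and fixed populations, real BCF PLPs are fully expressive if $N\le3$. If $N\ge4$, they miss a nonempty open set of positive exchangeable distributions.*

*Proof.* For $N\le3$, Algorithm 1 takes only real roots. This is clear for $m=N$ and $m=1$. For $m=N-1=2$, it follows from $F(V-v)>0$.

Let $N\ge4$, and let $\mathrm P^*$ be uniform on the interpretations with exactly one true atom. It suffices to show that $\mathrm P^*$ is not a limit of positive distributions with real BCF representations.

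Along such a sequence, $(E_V)$ gives $w(V)|\zeta(V)|^{N-1}=w(V)^{1/N}\to0$. Since $w(V-v)\to1/N$, equation $(E_{V-v})$ then gives $\zeta(V-v)^{N-1}\to N$.

Now take $|S|=2$. All terms of $(E_S)$ are positive, and those with $T=V-v$ have a sum tending to

$$\frac{N-2}{N}\,N^{2/(N-1)}.$$

This limit exceeds 1. For $N=4$ it equals $2^{1/3}$. For $N\ge5$,

$$N^{2/(N-1)}\ge1+\frac{2\ln N}{N-1}>1+\frac2{N-2}=\frac N{N-2}.$$

This contradicts $(E_S)$. □

Over the single predicate $A(X)$, symmetry forces every weighting to have the BCF form. Real PLPs over $A(X)$ are therefore fully expressive exactly when $n\le3$.

## 7 CONCLUSIONS

For positive exchangeable distributions over fixed populations, complex BCF has no exceptional distributions. The finitely many choices of roots are always enough to avoid division by zero, so exactness costs no additional parameters.

The need for complex numbers has two separate sources. One is BCF's tying of parameters, which requires them from four ground atoms on. The other is the vocabulary. Over one population, general PLPs require them, at large sizes, precisely when the largest arity is one.

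Several questions remain. With more than one population, Theorems 2 and 3 leave a gap: do real probabilities suffice when each population occurs twice in some predicate, but no single predicate serves for all of them? How large must the real probabilities in Theorem 2 be? Which distributions with zeros can be represented?
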